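\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lam}{\lambda}
\newcommand{\se}{\sim_{se}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\size}{size}

\title{Optimal trimming of Rosenbrock linearizations of a\\
multivariable state-space system is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
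Consider a system matrix with constant off-diagonal blocks and with diagonal
blocks of sizes $n,m$ and degrees $d_A,d_D$. Behera and Bist showed that its
Fiedler pencils, of size $F=nd_A+md_D$, are Rosenbrock linearizations: they
linearize it by means of block diagonal unimodular transformations. We ask how
far this size can be reduced. For fixed $d_A\ge2$, $d_D\ge1$ and
$0<\varepsilon<1/2$, we prove that it is NP-hard to distinguish two extreme
cases, even for regular systems of least order with integer coefficients. In the
first, the Fiedler pencils have at least $F^{1-\varepsilon}$ infinite
eigenvalues and some Rosenbrock linearization has none. In the second, every
Rosenbrock linearization has size at least $F-F^{\varepsilon}$ and index at
least $F^{1-\varepsilon}$. We also construct $6\times6$ pencils $\cS_t$, affine
in $t\in\C$, such that $\cS_t$ is a Rosenbrock linearization of $\cS_0$ exactly
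when $t$ is an integer, and then a transformation of degree $|t|$ is needed.
\end{abstract}

\section{Introduction}

Let $P(\lam)$ be an $n\times n$ complex matrix polynomial that is regular, that
is, $\det P(\lam)\not\equiv0$. A pencil is a \emph{linearization} of $P(\lam)$
if it is unimodularly equivalent to $I_a\oplus P(\lam)$ for some $a\ge0$
\cite{GLR}. When the leading coefficient of $P(\lam)$ is singular, the companion
pencils have infinite eigenvalues, and it is natural to look for smaller, or
\emph{trimmed}, linearizations \cite{BMX}. De Ter\'an and Dopico \cite{DD}
determined how far one can go: the least size is $\max\{n,\deg\det P\}$. In
particular, all the infinite eigenvalues can be removed when $\deg\det P\ge n$.

This paper treats the same question for the multivariable state-space system
\[
A\Big(\frac{d}{dt}\Big)x(t)=Bu(t),\qquad
y(t)=Cx(t)+D\Big(\frac{d}{dt}\Big)u(t).
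\]
Here $A(\lam)$ is a regular $n\times n$ matrix polynomial of degree $d_A$,
$D(\lam)$ is an $m\times m$ matrix polynomial of degree $d_D$, and $B,C$ are
constant. The system matrix and the transfer function are
\begin{equation}\label{eq:S}
\cS(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\ \hline C&D(\lam)\end{array}\right],
\qquad R(\lam)=D(\lam)+CA(\lam)^{-1}B .
\end{equation}

Alam and Behera \cite{AB} introduced Rosenbrock linearizations for the case
$d_A=1$. Their purpose was to keep the block structure of $\cS(\lam)$ while
avoiding the large size and the spurious infinite eigenvalues of its ordinary
companion form. Behera and Bist \cite{BB} treated arbitrary degrees. They allow
unimodular transformations on both diagonal blocks, and it is their notion that
we study. They showed that the Fiedler pencils of $\cS(\lam)$, which have size
\[
F:=nd_A+md_D,
\]
are Rosenbrock linearizations, and they gave the transformations explicitly.
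Later work covers rectangular systems \cite{BBM}, vector spaces of
linearizations \cite{BB2}, and structured Fiedler-like pencils \cite{BB3}. For
the square system (\ref{eq:S}) all these pencils have size $F$, as do the
companion-type pencils of P\'erez and Quintana \cite{PQ}. This size is optimal
if both leading coefficients are nonsingular and $d_A,d_D\ge1$, since then
$F=\deg\det\cS$. In the remaining cases one might expect a formula like that of
\cite{DD}, or an efficient reduction procedure like the one that Dopico,
Quintana and Van Dooren \cite{DQV} give for a different equivalence.

We show that, unless $\mathrm{P}=\mathrm{NP}$, the least size cannot be computed
in polynomial time. For any fixed degrees $d_A\ge2$, $d_D\ge1$, it is NP-hard
even to tell whether \emph{all} the infinite eigenvalues of the Fiedler pencils
can be removed or \emph{almost none} of them can (Theorem~\ref{thm:main}). The
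least size and the least index are therefore NP-hard to approximate within an
additive error $F^{1-\varepsilon}$, while the error $F$ is trivial. We know of
no earlier hardness result for these quantities. Along the way we show that it
is NP-hard to decide whether a quartic matrix polynomial is unimodularly similar
to one of lower degree.

Our second result limits the possible descriptions of all Rosenbrock
linearizations. Linearizations of regular matrix polynomials are characterized
by their elementary divisors \cite{GLR}, and linearizations of rational matrices
have a similar spectral characterization \cite{ADMZ}. Theorem~\ref{thm:Z} shows
that the Rosenbrock linearizations of a fixed $6\times6$ system matrix have no
such characterization, and that the transformations leading to them have
unbounded degree.

The proofs borrow some classical ideas. The study of similarity over a ring
through modules goes back to Latimer and MacDuffee \cite{LM}. The saturation of
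a module under an operator, used in Theorem~\ref{thm:sim}, is a device of
G\'erard and Levelt \cite{GL}. Theorem~\ref{thm:Z} detects the integers through
the powers of a unit, as Denef \cite{Den} did with the polynomial Pell equation.

Section~\ref{sec:basic} collects definitions and elementary facts.
Section~\ref{sec:sim} encodes the exact cover problem in the unimodular
similarity class of a rational matrix. Section~\ref{sec:lin} transfers this to
system matrices and proves the main theorem. Section~\ref{sec:Z} contains the
$6\times6$ example.

\medskip\noindent\textbf{Notation.}
The degree of a rational function $p/q$ is $\deg p-\deg q$, with
$\deg0=-\infty$. The degree of a matrix is the largest degree of its entries,
and the matrix is \emph{proper} if this is at most $0$. We write $\cO$ for the
ring of proper rational functions. Its units are the $g\in\cO$ with
$g(\infty)\ne0$. The standard unit vectors are $e_1,e_2,\dots$. We often omit
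the argument $\lam$.

\section{Basic concepts}\label{sec:basic}

A square matrix polynomial is \emph{unimodular} if its determinant is a nonzero
constant.

\begin{definition}[System equivalence \cite{BB}]
Let $\cS_1,\cS_2$ be matrix polynomials with the same $2\times2$ block partition
and with square diagonal blocks. We write $\cS_1\se\cS_2$ if
\begin{equation}\label{eq:se}
\diag(U,\widetilde U)\,\cS_1\,\diag(V,\widetilde V)=\cS_2
\end{equation}
for unimodular $U,\widetilde U,V,\widetilde V$ that conform with the partition.
\end{definition}

\begin{definition}[Rosenbrock linearization]
A $2\times2$ block pencil $\LL$ with constant off-diagonal blocks is a
\emph{Rosenbrock linearization} of $\cS$ if
\begin{equation}\label{eq:lin}
\LL\se I_a\oplus\cS\oplus I_b\qquad\text{for some }a,b\ge0 .
\end{equation}
The diagonal blocks on the right are $I_a\oplus A$ and $D\oplus I_b$.
\end{definition}

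The Fiedler pencils satisfy (\ref{eq:lin}) with $a=(d_A-1)n$ and $b=(d_D-1)m$
\cite[Section~4]{BB}. Since the size is our subject, we leave $a$ and $b$ free,
as is done for matrix polynomials in \cite{DD}.

\begin{example}
Let $A=\lam I_2$, $B=C=I_2$, $k\ge2$, and
\[
D=\begin{bmatrix}\lam&\lam^k\\0&2\lam\end{bmatrix},\qquad
Y=\begin{bmatrix}1&\lam^{k-1}\\0&1\end{bmatrix}.
\]
Then $Y^{-1}DY=\diag(\lam,2\lam)$. So $\diag(Y,Y)^{-1}\cS\diag(Y,Y)$ is a
Rosenbrock linearization of size $4$, whereas $F=2k+2$.
\end{example}

The system matrix (\ref{eq:S}) has \emph{least order} if $[A(\lam)\ \ B]$ and
$[A(\lam)^T\ \ C^T]$ have rank $n$ for every $\lam\in\C$. This property is
unchanged by system equivalence and by adding identity blocks.

For a regular pencil $\LL$, the number of infinite eigenvalues, counted with
multiplicity, is
\[
\nu(\LL):=\size(\LL)-\deg\det\LL .
\]
The \emph{index} $\ind(\LL)$ is the size of the largest Jordan block at
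infinity, and is $0$ if there is none. The Weierstrass form gives
$\deg\LL^{-1}\le\ind(\LL)-1$. If $\cS$ is regular and (\ref{eq:lin}) holds, then
$\size(\LL)=\deg\det\cS+\nu(\LL)$. Hence minimizing the size is the same as
minimizing the number of infinite eigenvalues.

\begin{definition}
For a square rational matrix $M$, let $\delta(M)$ be the largest degree of a
minor of $M$, the empty minor $1$ included.
\end{definition}

This is the total order of the pole of $M$ at infinity. It is zero exactly when
$M$ is proper.

\begin{lemma}\label{lem:delta}
Let $M$ be an $r\times r$ rational matrix.
\begin{itemize}
\item[(a)] $\delta(M+M')=\delta(M)$ if $M'$ is proper.
\item[(b)] $\delta(\lam^gM)\le\delta(M)+gr$ for every integer $g\ge0$.
\item[(c)] $\delta(M^{-1})=\delta(M)-\deg\det M$ if $\det M\not\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
A minor of $M+M'$ is a signed sum of products of a minor of $M$ and a minor of
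$M'$. This gives one inequality in (a), and the other follows by symmetry. Part
(b) is clear. Part (c) follows from Jacobi's identity: up to sign, the minors of
$M^{-1}$ are the complementary minors of $M$ divided by $\det M$.
\end{proof}

The next lemma is the usual companion construction, applied one column at a time.

\begin{lemma}\label{lem:split}
Let $\cS$ be as in (\ref{eq:S}) and let $d\ge1$. Suppose that column $j$ of $A$
has degree at most $\kappa_j$, where $\kappa_j\ge1$. Put
$n'=\sum_j\lceil\kappa_j/d\rceil$. Then there is an $n'\times n'$ matrix
polynomial $A'$ of degree at most $d$ such that
\[
\left[\begin{array}{c|c}A'&-B'\\ \hline C'&D\end{array}\right]\se I_{n'-n}\oplus\cS,
\qquad B'=\begin{bmatrix}0\\B\end{bmatrix},\quad C'=[\,0\ \ C\,].
\]
The coefficients of $A'$ are $0$, $\pm1$ and coefficients of $A$. If some
$\kappa_j>d$, then $\deg A'=d$. The analogous statement holds for the block $D$.
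\end{lemma}

\begin{proof}
Suppose that $\kappa_j>d$. Write column $j$ as $a_0+\lam^da_1$ with
$\deg a_0<d$. Then
\[
\begin{bmatrix}1&-\lam^de_j^T\\ a_1&A-\lam^da_1e_j^T\end{bmatrix}
=\begin{bmatrix}1&0\\a_1&I\end{bmatrix}
\begin{bmatrix}1&0\\0&A\end{bmatrix}
\begin{bmatrix}1&-\lam^de_j^T\\0&I\end{bmatrix}.
\]
The first factor on the right fixes
$\left[\begin{smallmatrix}0\\B\end{smallmatrix}\right]$, and the last fixes
$[\,0\ \ C\,]$. Column $j$ has been replaced by a column of degree $d$ and a
column of degree at most $\kappa_j-d$. Repeat until all the degree bounds are at
most $d$. The argument for $D$ is the same.
\end{proof}

We reduce from \emph{exact cover by $3$-sets}. An instance consists of
three-element subsets $X_1,\dots,X_s$ of $\{1,\dots,u\}$, where $s\ge1$. The
question is whether some of these sets form a partition of $\{1,\dots,u\}$. This
problem is NP-complete \cite{GJ}. A matrix polynomial is given to an algorithm
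as the list of its coefficient matrices.

\section{Unimodular similarity and the pole at infinity}\label{sec:sim}

In this section we attach to an instance of exact cover a rational matrix with a
single improper entry. Its pole at infinity can be removed by a unimodular
similarity if a cover exists, and cannot be lowered at all otherwise.

Fix an instance and an integer $w\ge2$. Put $p_0=u+1$, $p_1=\dots=p_s=3$ and
$r=u+1+3s$. Divide the $r$ coordinates into consecutive blocks of sizes
$p_0,\dots,p_s$. Let $\Phi_0=[\,I_u\ \ 0\,]$ have size $u\times p_0$. For
$i\ge1$, let $\Phi_i$ be the $u\times3$ matrix with columns $e_j$, $j\in X_i$.
Write
\[
\Phi=[\,\Phi_0\ \ \Phi_1\ \cdots\ \Phi_s\,]=[\,I_u\ \ Z\,].
\]
For $J\subseteq\{0,\dots,s\}$, let $\Phi_J$ consist of the blocks $\Phi_i$ with
$i\in J$. Because $\Phi_0$ has a zero column,
\begin{equation}\label{eq:cover}
\Phi_J\text{ is square and nonsingular}\iff
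0\notin J\text{ and }(X_i)_{i\in J}\text{ is an exact cover}.
\end{equation}

\begin{definition}\label{def:T}
Let $\Pi_p$ be the $p\times p$ matrix with ones on the superdiagonal,
$\lam^{-1}$ in position $(p,1)$, and zeros elsewhere, so that
$\Pi_p^{\,p}=\lam^{-1}I_p$. Define
\[
T_0=\bigoplus_{i=0}^s\big((i+1)I_{p_i}+\Pi_{p_i}\big),\qquad
\Gamma=\begin{bmatrix}\lam^wI_u&-Z\\0&I_{r-u}\end{bmatrix},\qquad
T=\Gamma^{-1}T_0\Gamma .
\]
\end{definition}

The matrix $T_0$ is proper, and $T_\infty:=T_0(\infty)$ is triangular and
nonsingular. We have
\begin{equation}\label{eq:Gamma}
\Phi\Gamma=[\,\lam^wI_u\ \ 0\,],\qquad
\Gamma^{-1}v=\begin{bmatrix}\lam^{-w}\Phi v\\ v'\end{bmatrix},
\end{equation}
where $v'$ consists of the last $r-u$ entries of $v$. Partition $T_0$ into blocks
$T_{11},T_{12},T_{21},T_{22}$, with $T_{11}$ of size $u\times u$. Then
$T_{21}=\lam^{-1}e_1e_1^T$ and
\begin{equation}\label{eq:T}
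T=\begin{bmatrix}T_{11}+ZT_{21}&\lam^{-w}(T_{12}-T_{11}Z+ZT_{22}-ZT_{21}Z)\\
\lam^{w-1}e_1e_1^T&T_{22}-T_{21}Z\end{bmatrix}.
\end{equation}
Thus $\lam^{w+1}T$ is a matrix polynomial with integer coefficients of absolute
value $O(s)$. The only improper entry of $T$ is $\lam^{w-1}$, and it lies in the
first column. By Lemma~\ref{lem:delta}(a), $\delta(T)=w-1$.

The corner entries $\lam^{-1}$ force a module invariant under $T_0$ to treat all
the coordinates of one block almost equally.

\begin{lemma}\label{lem:lattice}
Let $\Lambda$ be an $\cO$-submodule of $\C(\lam)^r$ that spans $\C(\lam)^r$ over
$\C(\lam)$ and whose vectors have degrees bounded above. Suppose that
$T_0\Lambda\subseteq\Lambda$. Then there are integers $k_0,\dots,k_s$ such that
$\Theta=\bigoplus_i\lam^{k_i}I_{p_i}$ satisfies
\[
\Lambda\subseteq\Theta\,\cO^r\subseteq\lam\Lambda .
\]
\end{lemma}

\begin{proof}
Block $i$ of $T_0$ is annihilated by
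$f_i(x)=(x-i-1)^{p_i}-\lam^{-1}\in\cO[x]$. For $i\ne j$, the resultant of $f_i$
and $f_j$ is nonzero at $\lam=\infty$, so it is a unit of $\cO$. Hence $f_i$ and
$f_j$ generate the unit ideal of $\cO[x]$. By the Chinese remainder theorem, the
coordinate projector onto each block belongs to $\cO[T_0]$. Therefore
$\Lambda=\bigoplus_i\Lambda_i$, where $\Lambda_i$ is a nonzero submodule of
$\C(\lam)^{p_i}$ that is invariant under $\Pi_{p_i}$.

Fix $i$, and write $p=p_i$ and $\Pi=\Pi_p$. Choose $v\in\Lambda_i$ of largest
degree, and call this degree $k_i$. Then $\Lambda_i\subseteq\lam^{k_i}\cO^p$.
Since $\Pi^je_p=e_{p-j}$ for $0\le j<p$, we have $\cO[\Pi]e_p=\cO^p$ and
\[
\lam^{-k_i}v=\sum_{j=0}^{p-1}g_j\Pi^je_p,\qquad g_j\in\cO .
\]
Let $l$ be the least index with $g_l(\infty)\ne0$. For $j<l$ we have
$\lam g_j\in\cO$ and $g_j\Pi^j=(\lam g_j)\Pi^{p+j}$. Consequently
$\sum_jg_j\Pi^j=\Pi^lH$, where $H=g_lI+\Pi H_1$ and $H_1\in\cO[\Pi]$. The matrix
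$H(\infty)$ is triangular with diagonal entries $g_l(\infty)$, so
$H\cO^p=\cO^p$. It follows that
\[
\Lambda_i\supseteq\cO[\Pi]v=\lam^{k_i}\Pi^lH\,\cO^p=\lam^{k_i}\Pi^l\cO^p
\supseteq\lam^{k_i}\Pi^p\cO^p=\lam^{k_i-1}\cO^p. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sim}
Let $T$ be as in Definition~\ref{def:T}.
\begin{itemize}
\item[(a)] If there is an exact cover, then there is a unimodular $Y$ such that
$Y^{-1}TY$ is proper, with value $T_\infty$ at infinity.
\item[(b)] If there is no exact cover, then $\delta(Y^{-1}TY)\ge w-1=\delta(T)$
for every unimodular $Y$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $J$ index an exact cover. List the coordinates of the blocks in $J$
first, so that $\Phi$ reads $[\,\Phi_J\ \ \Phi'\,]$. Let $P,\Theta,H$ be the
matrices which, in this ordering of rows and columns, are
\[
P=\begin{bmatrix}\lam^wI_u&-\Phi_J^{-1}\Phi'\\0&I\end{bmatrix},\quad
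\Theta=\begin{bmatrix}\lam^wI_u&0\\0&I\end{bmatrix},\quad
H=\begin{bmatrix}I_u&-\lam^{-w}\Phi_J^{-1}\Phi'\\0&I\end{bmatrix}.
\]
The matrix $\Phi P$ is divisible by $\lam^w$, so $Y=\Gamma^{-1}P$ is polynomial
by (\ref{eq:Gamma}). Since $\det P=\lam^{wu}=\det\Gamma$, it is unimodular. Now
$P=\Theta H$, and $\Theta$ commutes with $T_0$ because it is scalar on each
block. Hence $Y^{-1}TY=P^{-1}T_0P=H^{-1}T_0H$. This proves (a), as $H(\infty)=I$.

(b) Suppose that $Y$ is unimodular and that $M=Y^{-1}TY$ has $\delta(M)\le w-2$.
We construct an exact cover. Put $P=\Gamma Y$, so that $M=P^{-1}T_0P$.

We first bound the powers of $M$. As formal power series in $x$,
\[
\sum_{j\ge0}x^jM^j=\frac{\operatorname{adj}(I-xM)}{\det(I-xM)} .
\]
The denominator equals $\det(I-xT_0)\in1+x\,\cO[x]$, which is a unit of
$\cO[[x]]$. The entries of each coefficient of the numerator are signed sums of
minors of $M$. Hence $\deg M^j\le w-2$ for all $j\ge0$.

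The module $\Lambda=\sum_{j\ge0}T_0^jP\,\cO^r=P\sum_{j\ge0}M^j\cO^r$ is therefore
invariant under $T_0$ and satisfies
$P\cO^r\subseteq\Lambda\subseteq\lam^{w-2}P\cO^r$. Lemma~\ref{lem:lattice} gives
$\Theta=\bigoplus_i\lam^{k_i}I_{p_i}$ with
\[
P\,\cO^r\subseteq\Theta\,\cO^r\subseteq\lam^{w-1}P\,\cO^r .
\]
In other words, $\deg(\Theta^{-1}P)\le0$ and $\deg(P^{-1}\Theta)\le w-1$. Let
$J=\{i:k_i\ge w\}$. Then
\begin{itemize}
\item[(i)] the rows of $P$ in the blocks outside $J$ have degree less than $w$;
\item[(ii)] the columns of $P^{-1}$ in the blocks of $J$ have negative degree.
\end{itemize}

Let $y\in\C^u$ satisfy $y^T\Phi_J=0$. By (i), $y^T\Phi P$ has degree less than
$w$. By (\ref{eq:Gamma}), it is divisible by $\lam^w$. So it vanishes, which
gives $y^T\Phi=0$ and $y=0$. Thus the rows of $\Phi_J$ are independent.

Next let $v\in\C^r$ be supported on the blocks of $J$ and satisfy $\Phi v=0$. By
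(\ref{eq:Gamma}), the vector $P^{-1}v=Y^{-1}\Gamma^{-1}v$ is polynomial. By (ii),
it has negative degree. So $v=0$, and the columns of $\Phi_J$ are independent.
By (\ref{eq:cover}), $J$ indexes an exact cover.
\end{proof}

\begin{corollary}
It is NP-hard to decide whether, for a square matrix polynomial $Q$ of degree $4$
with integer coefficients, there is a unimodular $Y$ with $\deg(Y^{-1}QY)\le3$.
\end{corollary}

\begin{proof}
Take $w=2$ and $Q=\lam^3T$ in Theorem~\ref{thm:sim}.
\end{proof}

\section{Smallest Rosenbrock linearizations of a system matrix}\label{sec:lin}

We begin with a lower bound that holds for every pencil satisfying
(\ref{eq:lin}). Its off-diagonal blocks need not be constant.

\begin{lemma}\label{lem:lower}
Let $\cS$ in (\ref{eq:S}) be regular, let $B$ have rank $m$, and put
$\Psi=R^{-1}D$. If a pencil $\LL$ satisfies (\ref{eq:lin}), then there is an
$m\times m$ unimodular $Y$ such that
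\[
\delta(Y^{-1}\Psi Y)\le m+\min\{\nu(\LL),\ m\ind(\LL)\}.
\]
\end{lemma}

\begin{proof}
Write $\LL=\diag(U,\widetilde U)\,\cS'\diag(V,\widetilde V)$, where
$\cS'=I_a\oplus\cS\oplus I_b$. The $(1,2)$ block of $\cS'$ is $-B_1B_2$, where
$B_1=\left[\begin{smallmatrix}0\\B\end{smallmatrix}\right]$ and
$B_2=[\,I_m\ \ 0\,]$. We have $(\cS^{-1})_{22}=R^{-1}$, so the $(2,2)$ block of
the identity $\cS^{-1}\cS=I$ gives
\[
\Psi-I=(\cS^{-1})_{21}B=B_2\,(\cS'^{-1})_{21}\,B_1 .
\]
Choose a unimodular $Y$ such that $K_1=UB_1Y$ is column reduced, and put
$K_2=Y^{-1}B_2\widetilde V$. Since
$(\LL^{-1})_{21}=\widetilde V^{-1}(\cS'^{-1})_{21}U^{-1}$, we obtain
\begin{equation}\label{eq:K}
Y^{-1}\Psi Y-I=K_2\,(\LL^{-1})_{21}\,K_1 .
\end{equation}

A column reduced matrix has the predictable degree property
\cite[Section~6.3]{Kai}:
\[
\deg(K_1x)=\max_j\big(\deg K_1e_j+\deg x_j\big)
\quad\text{for every polynomial vector }x.
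\]
The product $K_1K_2=-\LL_{12}$ has degree at most $1$, and no column of $K_1$ and
no row of $K_2$ is zero. Applying the property to the columns of $K_2$ shows that
$\deg K_1\le1$ and $\deg K_2\le1$.

A $k\times k$ minor of $\LL^{-1}$ has degree at most $\nu(\LL)-k$, by Jacobi's
identity. It also has degree at most $k(\ind(\LL)-1)$. By the Cauchy--Binet
formula, a $k\times k$ minor of (\ref{eq:K}) thus has degree at most
$k+\min\{\nu(\LL),k\ind(\LL)\}$. Now use $k\le m$ and Lemma~\ref{lem:delta}(a).
\end{proof}

We next realize $T$ by a system with prescribed degrees.

\begin{theorem}\label{thm:sys}
Fix $d_A\ge2$ and $d_D\ge1$. Given an instance of exact cover and an integer
$w\ge2$, one can construct, in time polynomial in $r$ and $w$, a regular system
matrix $\cS$ of least order with degrees $d_A,d_D$ and integer coefficients of
absolute value $O(s)$, such that
\begin{equation}\label{eq:count}
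\deg\det\cS=r(w+3+d_D),\qquad w\le F-\deg\det\cS\le w+2rd_A,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(a)] If there is an exact cover, then $\cS$ has a Rosenbrock linearization
$\LL$ with $\nu(\LL)=0$.
\item[(b)] If there is no exact cover, then every pencil $\LL$ satisfying
(\ref{eq:lin}) has
\[
\min\{\nu(\LL),\ r\ind(\LL)\}\ge w-(d_D+3)r .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $q=w+3$ and $N=I_r+\lam^{q-1}T$. By (\ref{eq:T}), $N$ is a matrix polynomial
with $N(0)=I_r$. Let
\[
\widehat\cS=\left[\begin{array}{cc|c}
\lam^qI_r&0&-I_r\\ -N&I_r&0\\ \hline 0&I_r&\lam^{d_D}I_r\end{array}\right].
\]
This system matrix has least order because $N(0)$ is nonsingular. Its transfer
function is $R=\lam^{d_D}I+\lam^{-q}N$. With $D=\lam^{d_D}I_r$ we have
\begin{equation}\label{eq:Psi}
D^{-1}R=(1+\lam^{-q-d_D})I+\lam^{-d_D-1}T .
\end{equation}
Since $T$ is similar over $\C(\lam)$ to the proper matrix $T_0$, the determinant
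of (\ref{eq:Psi}) has the value $1$ at infinity. Hence $\widehat\cS$ is regular
and $\deg\det\widehat\cS=rq+rd_D$.

In the $(1,1)$ block of $\widehat\cS$, the first column has degree at most $q+w$,
the next $r-1$ columns have degree $q$, and the last $r$ columns are constant.
Apply Lemma~\ref{lem:split} with $d=d_A$ and the bounds $q+w$, $q$ and $1$. We
obtain a system matrix $\cS\se I_{n-2r}\oplus\widehat\cS$ with $m=r$ and
\[
n=\Big\lceil\frac{q+w}{d_A}\Big\rceil+(r-1)\Big\lceil\frac{q}{d_A}\Big\rceil+r .
\]
If $q+w\le d_A$, we use the bound $d_A+1$ for the first column instead, which
increases $n$ by one. In either case the $(1,1)$ block of $\cS$ has degree exactly
$d_A$. We claim that
\begin{equation}\label{eq:n}
rq+w\le nd_A\le rq+w+2rd_A
\end{equation}
when $q+w>d_A$. Indeed, each of the $r$ ceilings adds less than $1$ to $n$. When
$q+w\le d_A$, we make one further change, so that (\ref{eq:n}) holds as well: we
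keep $n=2r$, and raise the degree to $d_A$ not by splitting a column but by adding
$\lam^{d_A-q}$ times column $2$ of $\widehat\cS$ to column $3$. This is a system
equivalence that leaves the off-diagonal blocks unchanged, and
$rq+w\le rd_A\le nd_A=2rd_A$.

The inequalities (\ref{eq:n}) give (\ref{eq:count}). The matrix $\cS$ has least
order, it has the same $R$ and $D$ as $\widehat\cS$, and its block $B$ has rank
$r$. Moreover, since $d_A\ge2$ and $w+r\le rw$,
\begin{equation}\label{eq:room}
n\le\tfrac12(rq+w)+2r\le rq .
\end{equation}

(a) Take $Y$ from Theorem~\ref{thm:sim}(a). Then $N'=Y^{-1}NY$ is a matrix
polynomial of degree $q-1$ with leading coefficient $T_\infty$. Form
$\diag(Y,Y,Y)^{-1}\widehat\cS\diag(Y,Y,Y)$, and add $\lam T_\infty^{-1}$ times its
second block row to the first. This gives
\[
\widehat\cS\se\left[\begin{array}{cc|c}
\lam^qI-\lam T_\infty^{-1}N'&\lam T_\infty^{-1}&-I\\
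-N'&I&0\\ \hline 0&I&\lam^{d_D}I\end{array}\right].
\]
The first $r$ columns now have degree at most $q-1$, and the next $r$ have degree
$1$. Apply Lemma~\ref{lem:split} with $d=1$ to both diagonal blocks. The result is
a pencil $\LL$ with constant off-diagonal blocks and with diagonal blocks of sizes
$rq$ and $rd_D$. Using (\ref{eq:room}), we have
\[
\LL\se I_{rq-2r}\oplus\widehat\cS\oplus I_{r(d_D-1)}
\se I_{rq-n}\oplus\cS\oplus I_{r(d_D-1)} .
\]
So $\LL$ is a Rosenbrock linearization of $\cS$. Its size is $\deg\det\cS$, so
$\nu(\LL)=0$.

(b) Take $Y$ from Lemma~\ref{lem:lower}. The matrix (\ref{eq:Psi}) is $\Psi^{-1}$,
and $\deg\det\Psi=0$. We apply Theorem~\ref{thm:sim}(b), then parts (b), (a) and
(c) of Lemma~\ref{lem:delta}, and finally Lemma~\ref{lem:lower}:
\begin{align*}
w-1\le\delta(Y^{-1}TY)
&\le\delta(\lam^{-d_D-1}Y^{-1}TY)+(d_D+1)r\\
&=\delta(Y^{-1}\Psi^{-1}Y)+(d_D+1)r\\
&=\delta(Y^{-1}\Psi Y)+(d_D+1)r\\
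&\le\min\{\nu(\LL),\ r\ind(\LL)\}+(d_D+2)r . \qedhere
\end{align*}
\end{proof}

The errors in Theorem~\ref{thm:sys} do not depend on $w$. Taking $w$ large gives
the main result.

\begin{theorem}[Hardness of trimming]\label{thm:main}
Fix $d_A\ge2$, $d_D\ge1$ and $0<\varepsilon<1/2$. Consider regular system matrices
(\ref{eq:S}) of least order with these degrees and with integer coefficients, and
let $F=nd_A+md_D$. It is NP-hard to distinguish between the following two cases.
\begin{itemize}
\item[(a)] $\cS$ has a Rosenbrock linearization without infinite eigenvalues, and
its size is at most $F-F^{1-\varepsilon}$.
\item[(b)] Every Rosenbrock linearization of $\cS$ has size at least
$F-F^{\varepsilon}$ and index at least $F^{1-\varepsilon}$.
\end{itemize}
This remains true if the coefficients are written in unary, and if the
off-diagonal blocks of a linearization are allowed to have degree one.
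\end{theorem}

\begin{proof}
Put $\gamma=(2d_A+d_D+5)r$ and $w=\gamma^{\lceil2/\varepsilon\rceil}$, and apply
Theorem~\ref{thm:sys}. The construction takes time polynomial in $r$. By
(\ref{eq:count}) we have $w\le F\le\gamma w$. Hence
\[
F^\varepsilon\ge\gamma^2,\qquad F^{1-\varepsilon}\le w/\gamma .
\]
If there is an exact cover, the pencil of Theorem~\ref{thm:sys}(a) has size
$\deg\det\cS\le F-w$, and case (a) holds. If there is none, then every pencil $\LL$
satisfying (\ref{eq:lin}) has
\begin{gather*}
\size(\LL)=\deg\det\cS+\nu(\LL)\ge(F-w-2rd_A)+w-(d_D+3)r
\ge F-\gamma\ge F-F^\varepsilon,\\
\ind(\LL)\ge\frac{w-\gamma}{r}\ge\frac{w}{2r}\ge\frac{w}{\gamma}\ge F^{1-\varepsilon}.
\end{gather*}
So case (b) holds.
\end{proof}

\begin{corollary}
Fix $d_A\ge2$, $d_D\ge1$ and $0<\varepsilon<1$. For the system matrices of
Theorem~\ref{thm:main}, it is NP-hard to decide whether a Rosenbrock linearization
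with nonsingular leading coefficient exists. It is also NP-hard to approximate the
least size, or the least index, of a Rosenbrock linearization within an additive
error $F^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/2$. A linearization with nonsingular
leading coefficient has index $0$, so one exists in case (a) and none exists in case
(b). For both the size and the index, the gap between the two cases is at least
$F^{1-\varepsilon/2}-F^{\varepsilon/2}$. This exceeds $2F^{1-\varepsilon}$ for all
but finitely many instances of exact cover.
\end{proof}

\begin{remark}
By (\ref{eq:room}), our system matrices satisfy $\deg\det\cS\ge n+m$. Each of them
therefore has an ordinary linearization without infinite eigenvalues \cite{DD},
whether or not a cover exists. The hardness comes from the block diagonal form of
the transformations. Note also that $m$ grows with the instance, and that the gap in
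size is additive. We make no claim for fixed $m$, or about approximating the least
size within a constant factor.
\end{remark}

\section{Rosenbrock linearizations indexed by the integers}\label{sec:Z}

We now show that Rosenbrock linearizations have no spectral description, even in
the absence of infinite eigenvalues. For $t\in\C$ let
\[
\cS_t(\lam)=\left[\begin{array}{c|c}\lam I_3&-I_3\\ \hline I_3&D_t(\lam)\end{array}\right],
\qquad
D_t(\lam)=\begin{bmatrix}3\lam&1&t\\1&\lam&1-t\\0&0&2\lam+1\end{bmatrix}.
\]
Each $\cS_t$ has least order and a nonsingular leading coefficient. Since
$d_A=d_D=1$, it is its own Fiedler pencil.

\begin{theorem}\label{thm:Z}
\begin{itemize}
\item[(a)] $\cS_t$ is a Rosenbrock linearization of $\cS_0$ if and only if $t\in\Z$.
\item[(b)] If $t\in\Z$ and
$\diag(U,\widetilde U)\,\cS_0\diag(V,\widetilde V)=\cS_t$ with unimodular blocks,
then $U$ is unique up to a nonzero constant factor, and $\deg U=|t|$.
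\item[(c)] For every $t\in\C$, the equation in (b) has a solution whose blocks are
entire matrix functions with entire inverses.
\end{itemize}
\end{theorem}

\begin{proof}
The pencils have the same size, so (\ref{eq:lin}) means $\cS_0\se\cS_t$. Three
blocks of the equation in (b) read $UV=U\widetilde V=\widetilde UV=I$. Thus
$\widetilde U=U$ and $V=\widetilde V=U^{-1}$, and the fourth block reads
$UD_0=D_tU$. Write
\[
D_t-\lam I=\begin{bmatrix}\Omega&v_t\\0&1+\lam\end{bmatrix},\quad
\Omega=\begin{bmatrix}2\lam&1\\1&0\end{bmatrix},\quad
v_t=\begin{bmatrix}t\\1-t\end{bmatrix},\quad
U=\begin{bmatrix}X&x\\y^T&\eta\end{bmatrix}.
\]
Put $W=\Omega-(1+\lam)I$ and $\psi=[\,1+\lam\ \ \ 1\,]$. Direct computation gives
\begin{equation}\label{eq:W}
\psi W=\lam^2e_1^T,\qquad \psi v_t=1+t\lam,\qquad
W^{-1}=\lam^{-2}\begin{bmatrix}\psi\\(1-\lam)\psi+\lam^2e_1^T\end{bmatrix}.
\end{equation}
The $(2,1)$ block of $UD_0=D_tU$ is $y^TW=0$, so $y=0$. For a unimodular $U$, the
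block $X$ is then unimodular and $\eta$ is a nonzero constant. We scale $U$ so that
$\eta=1$. The remaining equations are
\[
X\Omega=\Omega X,\qquad x=W^{-1}(Xv_0-v_t).
\]
By (\ref{eq:W}), the vector $x$ has no finite pole if and only if
\begin{equation}\label{eq:cong}
\psi Xv_0\equiv1+t\lam\pmod{\lam^2}.
\end{equation}

A rational matrix that commutes with the nonscalar $2\times2$ matrix $\Omega$ has
the form $\alpha I+\beta\Omega$, where $\alpha$ and $\beta$ are its $(2,2)$ and
$(1,2)$ entries. Also, $\Omega$ is unimodular and $\Omega-\Omega^{-1}=2\lam I$.
Hence the matrix polynomials that commute with $\Omega$ form the ring
$\C[\Omega,\Omega^{-1}]$. This ring has infinite dimension over $\C$, so it is a
Laurent polynomial ring in $\Omega$. Its units are $c\,\Omega^k$ with $c\ne0$ and
$k\in\Z$. These are the possible matrices $X$.

By (\ref{eq:W}), $\psi\Omega\equiv(1+\lam)\psi\pmod{\lam^2}$. Hence
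$\psi\Omega^k\equiv(1+k\lam)\psi\pmod{\lam^2}$ for all $k\in\Z$. For $X=c\,\Omega^k$,
condition (\ref{eq:cong}) becomes $c(1+k\lam)=1+t\lam$, that is, $c=1$ and $k=t$.
This proves (a) and the uniqueness in (b).

The leading coefficients of $\Omega$ and $\Omega^{-1}$ are $2e_1e_1^T$ and
$-2e_2e_2^T$, so $\deg\Omega^t=|t|$. Since $\deg W^{-1}=-1$, we have $\deg x<|t|$.
Therefore $\deg U=|t|$.

For (c), take $y=0$, $\eta=1$ and $X=\exp(t(\Omega-I))$. This $X$ is entire, is
invertible everywhere, and commutes with $\Omega$. From
$\psi(\Omega-I)^j\equiv\lam^j\psi\pmod{\lam^2}$ we get
$\psi X\equiv(1+t\lam)\psi\pmod{\lam^2}$. So (\ref{eq:cong}) holds and $x$ is entire.
\end{proof}

\begin{corollary}
The set of $6\times6$ Rosenbrock linearizations of $\cS_0$ is not semialgebraic, and
the degrees of the transformations needed to reach its members are unbounded.
Membership cannot be decided from any data that are invariant under entire,
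everywhere invertible, block diagonal transformations. Such data include the Smith
forms of the pencil and of its four blocks, and the Smith--McMillan form of its
transfer function.
\end{corollary}

\begin{proof}
The set meets the real line $\{\cS_t:t\in\mathbb{R}\}$ in an infinite discrete set,
which is impossible for a semialgebraic set. The statement on degrees follows from
Theorem~\ref{thm:Z}(b). By Theorem~\ref{thm:Z}(c), the pencils $\cS_0$ and
$\cS_{1/2}$ have the same invariant data, but only the first belongs to the set.
\end{proof}

\section{Conclusions}

For any fixed degrees $d_A\ge2$ and $d_D\ge1$, there are systems whose Fiedler
pencils can be freed of all their infinite eigenvalues, and systems for which no
Rosenbrock linearization removes more than a vanishing fraction of them. Telling the
two kinds apart is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
construction can therefore replace the Fiedler pencils by Rosenbrock linearizations
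of least size for all systems. In addition, a single $6\times6$ system matrix shows
that Rosenbrock linearizations admit neither a characterization by finite spectral
data nor a degree bound for their transformations.

\end{document}
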